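# The Exact Limit of Expedient Behavior of Finite Automata in Ergodic, Completely Isolated Environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much a finite automaton with two actions can be sure to gain over random play when its environment is an ergodic probabilistic automaton with any finite number of states. Suppose that the two constant inputs have limiting penalty ratios $\alpha$ and $\beta$ in unknown order, where $0<\beta<\alpha<1$. Suppose also that every fixed input string gives a penalty probability within $\epsilon$ of the ratio belonging to its last letter. For $2\epsilon\le\alpha-\beta$ and $\epsilon<\beta$, the largest gain that a finite stochastic automaton can guarantee is exactly

$$\max\left\{0,\ \tfrac12(\alpha-\beta)^2-2\epsilon\min(\alpha,1-\beta)\right\}.$$

Seven states suffice to attain it. An inequality which Tsuji, Mizumoto, Toyoda and Tanaka gave as part of a sufficient condition for two-state environments turns out, under their other two inequalities, to be necessary and sufficient for some finite automaton to be expedient in all such environments. Their own automaton fails with three environment states, and twelve states can bring its penalty ratio arbitrarily close to 1, even when $\epsilon=0$.

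## 1. INTRODUCTION

Tsetlin [1] showed that simple finite automata behave expediently in stationary random environments, that is, they are penalized less often than a player who acts at random. Cover and Hellman [2] found the best performance attainable with a given finite memory when two known distributions are assigned to the two actions in unknown order.

Tsuji, Mizumoto, Toyoda and Tanaka [3] took a two-state probabilistic automaton as the environment. They assumed complete isolation, a notion originating with Yasui and Yajima [4]. It requires the penalty probability of every fixed input string to be within $|\alpha_0-\beta_0|/k$ of $\alpha_0$ or $\beta_0$, according to the last letter. Here $\alpha_0$ and $\beta_0$ are the penalty ratios of the constant inputs. For $\alpha_0>\beta_0$, their Theorem 5 states that the two-state linear automaton is expedient if the two transition matrices have the same nonnegative second eigenvalue and

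$$\alpha_0+\beta_0\le1,\qquad \frac{\alpha_0}{k+1}\le\beta_0, \tag{1.1}$$

$$\beta_0\le\frac{(k-4)\alpha_0}{k}. \tag{1.2}$$

They left the case of more than two states open.

Nonstationary environments have since been treated in several ways. Tsuji's thesis [5] gives near-optimality results for certain automata. Baba and Sawaragi [6] studied an automaton of variable structure when the penalty probabilities are separated along every sample path. Tarrès and Vandekerkhove [7] studied payoff sequences which the player cannot influence. Grünewälder and Khaleghi [8] showed that, with dependent payoffs, a policy can change the distribution of the payoffs it samples. Isolation constrains only the probabilities of fixed input strings, and we know of no earlier determination of what it guarantees under feedback for more than two states.

In this paper that guarantee is found for ergodic environments with any finite number of states.

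- With two states and positive transition probabilities, isolation alone suffices in the model of [3]. With three states, the automaton of [3] can fail under exact isolation (Theorems 1 and 2).
- If an automaton has a single closed class of states and its action frequencies vary with the stationary environment, an exactly isolated environment can bring its penalty ratio arbitrarily close to 1 (Theorem 3).
- Under the restrictions stated in the abstract, the best guaranteed gain is the quantity displayed there. An optimal automaton reads at most two responses and ignores all later ones (Theorem 4).
- Under (1.1), some finite automaton is expedient in all the ergodic, completely isolated environments with the given parameters if and only if (1.2) holds (Theorem 5).

The impossibility proofs use a random walk which has no drift under any fixed input, but drifts when the automaton reacts to penalties. This is the principle of the feedback pump in statistical physics [9]. Amplifying a small bias by a walk with randomized exits goes back to Hellman and Cover [10]. Here the walk is arranged to preserve isolation exactly, and is tuned to cancel the gain from continued learning for all automata at once.

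## 2. THE INTERACTION WITH AN ISOLATED ENVIRONMENT OF $n$ STATES

The actions are $u_1,u_2$, and the responses are 1 (penalty) and 0 (nonpenalty). A *closed class* of a Markov chain means a closed communicating class.

**Definition 1.** An *environment* $C$ consists of a finite state set, an initial distribution $\pi_0$, stochastic matrices $P(u_1),P(u_2)$, and an output vector $g$ with entries in $\{0,1\}$. On input $u$ it moves according to $P(u)$ and emits the output of its new state. For an input string $w$, let $P(w)$ be the corresponding product of matrices, and put

$$p(w)=\pi_0P(w)g.$$

We call $C$ *ergodic* if each of $P(u_1),P(u_2)$ has exactly one closed class. Their stationary penalty probabilities are then denoted by $\alpha_0,\beta_0$.

**Definition 2.** An ergodic environment is *$\epsilon$-isolated* if, for every string $w$ including the empty one,

$$|p(wu_1)-\alpha_0|\le\epsilon,\qquad |p(wu_2)-\beta_0|\le\epsilon. \tag{2.1}$$

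For $k\ge2$, it is *completely isolated by the $(0,k)$th approximation* if (2.1) holds with strict inequalities for $\epsilon=|\alpha_0-\beta_0|/k$.

**Definition 3.** A *finite automaton* $A$ consists of a finite state set, an initial distribution, an action attached to each state, and stochastic matrices $A(0),A(1)$. At each trial it takes the action of its state, receives a response $x$, and moves according to $A(x)$. States which cannot be reached by any sequence of responses are deleted. If $x_t$ is the response at trial $t$, the *limiting penalty ratio* is

$$M(A,C)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(x_t=1).$$

The limit exists because the pair of states is a finite Markov chain. Random play is the two-state automaton which takes independent, equally likely actions. Its ratio is written $R(C)$. The *gain* of $A$ is

$$D(A,C)=R(C)-M(A,C),$$

and $A$ is *expedient* in $C$ if $D(A,C)>0$.

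If $C$ is ergodic, then $\frac12(P(u_1)+P(u_2))$ also has one closed class. Thus the two constant inputs and random play have ratios $\alpha_0,\beta_0,R(C)$ from every state. Under random play, $\Pr(x_t=1)$ is the average of $p(w)$ over the strings of length $t$. Hence (2.1) gives

$$\left|R(C)-\tfrac12(\alpha_0+\beta_0)\right|\le\epsilon. \tag{2.2}$$

We first consider the automaton $L$ of [3], which repeats its action after a nonpenalty and changes it after a penalty.

**THEOREM 1.** *Let $C$ have two states with outputs $0,1$, start in the first, and have*

$$P(u_1)=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix},\qquad P(u_2)=\begin{pmatrix}1-c&c\\ d&1-d\end{pmatrix},\qquad 0<a,b,c,d<1.$$

*If $C$ is completely isolated by the $(0,2)$th approximation, then $L$ is expedient in $C$.*

*Proof.* After the first penalty, each run of equal actions begins with $C$ in its penalty state and ends at the next return there. The mean lengths of the runs are alternately $1+b/a=1/\alpha_0$ and $1+d/c=1/\beta_0$. Therefore $1/M(L,C)=\frac12(1/\alpha_0+1/\beta_0)$. Since $R(C)=(a+c)/(a+b+c+d)$,

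$$\frac1{M(L,C)}-\frac1{R(C)}=\frac{(a-c)(\alpha_0-\beta_0)}{2(a+c)\alpha_0\beta_0}.$$

Here $a=p(u_1)$ and $c=p(u_2)$, so isolation makes the numerator positive. ∎

**THEOREM 2.** *There is an ergodic, $0$-isolated environment with three states and $(\alpha_0,\beta_0)=(\frac12,\frac13)$ in which $M(L,C)>R(C)$.*

*Proof.* Take outputs $0,1,1$, the initial distribution $(\frac23,0,\frac13)$, and

$$P(u_1)=\begin{pmatrix}2/3&0&1/3\\2/3&0&1/3\\1/6&1/2&1/3\end{pmatrix},\qquad P(u_2)=\begin{pmatrix}2/3&0&1/3\\2/3&0&1/3\\2/3&0&1/3\end{pmatrix}.$$

The third state is reachable from every state and has probability $\frac13$ after every string. Hence $p(wu_1)=\frac12$, $p(wu_2)=\frac13$, and $R(C)=\frac5{12}$.

Let $f$ be the limiting frequency of $u_1$ under $L$. After the first trial, $u_1$ is applied in the third state exactly when that state has just been entered under $u_2$. This has frequency $(1-f)/3$. Penalties therefore have frequency $f/3+(1-f)/6$ under $u_1$, and $(1-f)/3$ under $u_2$. These are equal, since penalties alternate between the actions. Thus $f=\frac13$ and $M(L,C)=\frac49>\frac5{12}$. ∎

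In this example all nontrivial eigenvalues are zero, and (1.1) and (1.2) hold for every $k\ge12$.

## 3. THE LIMITING PENALTY RATIO IN A RATCHET ENVIRONMENT

A *type* is a pair $\theta=(\theta_1,\theta_2)\in[0,1]^2$. It describes the stationary environment which penalizes $u_i$ with probability $\theta_i$. It is *interior* if it lies in $(0,1)^2$. We write $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$.

In a stationary environment of interior type, the state of $A$ is a Markov chain whose possible transitions are those of $A(0)+A(1)$. Its closed classes do not depend on the type, and we call them the closed classes of $A$. For such a class $K$, define:

- $a_K(\theta)>0$, the probability of eventually entering $K$;
- $f_K(\theta)$, the stationary frequency of $u_1$ in $K$;
- $e_K(\theta)=f_K(\theta)(1-\theta_1)+(1-f_K(\theta))(1-\theta_2)$, the nonpenalty ratio in $K$.

By Cramer's rule, $f_K$ is a rational function on $(0,1)^2$. Either it is identically 0 or 1, or all its values lie in $(0,1)$. We also put $e_K(\mathbf 0)=1$ and $e_K(\mathbf 1)=0$.

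The environments to be constructed move slowly among finitely many types.

**Definition 4.** A *scheme* consists of a finite set of *modes* $z$ with types $\theta(z)$, an initial distribution $\iota$, and stochastic matrices $Q(u_1),Q(u_2)$ on the modes. A mode is *terminal* if it is absorbing for both matrices. All types are interior, except that terminal modes may have type $\mathbf 0$ or $\mathbf 1$. The *mean type* after a string $v$ is

$$\bar\theta(v)=\sum_z(\iota Q(v))(z)\,\theta(z).$$

An *opening* is a distribution $\nu$ on finitely many interior types.

A scheme, an opening and numbers $\tau,\zeta\in(0,1)$ determine an environment as follows. Add one opening mode for each type in the support of $\nu$, and start in one of these, drawn from $\nu$. On input $u_i$ in mode $z$, emit a penalty with probability $\theta_i(z)$. Then change the mode using independent random choices:

1. With probability $\zeta$ there is a *reset*, and the new mode is drawn from $\iota$.
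2. If there is no reset, then with probability $\tau$ there is a *tick*, and the mode moves according to $Q(u_i)$. Opening modes ignore ticks.
3. Otherwise the mode is unchanged.

The states of this environment are the pairs (mode, last response), with the second entry initially 0.

**LEMMA 1.** *This environment is ergodic. Each $p(wu_i)$ is a convex combination of the $i$th coordinates of the mean of $\nu$ and of the types $\bar\theta(v)$, where $v$ runs over the subsequences of $w$. The mean of $\nu$ has weight $(1-\zeta)^{|w|}$.*

*Proof.* Fix $u_i$, a mode $z$ with $\iota(z)>0$, and a response $x$ possible in $z$ under $u_i$. Two resets lead from any state to $(z,x)$ with positive probability. So $P(u_i)$ has one closed class.

For the other assertions, condition on the times of the resets and ticks. If there has been no reset, the type has distribution $\nu$. Otherwise the mode has distribution $\iota Q(v)$, where $v$ lists the inputs at the ticks since the last reset. ∎

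The behavior under feedback follows from a standard averaging argument, which we give in full. For a closed class $K$ of $A$, let $Q_K$ be the matrix in which terminal modes are absorbing and the other rows are

$$Q_K(z,\cdot)=f_K(\theta(z))\,Q(u_1)(z,\cdot)+\bigl(1-f_K(\theta(z))\bigr)\,Q(u_2)(z,\cdot).$$

**LEMMA 2.** *Suppose that, for every closed class $K$ of $A$, the chain $(\iota,Q_K)$ reaches a terminal mode with probability one. Let $N_K$ be the expectation of $e_K(\theta(z))$ at that terminal mode $z$. Then the environment $C$ above satisfies*

$$\lim_{\tau\to0}\ \limsup_{\zeta\to0}\ \Bigl|\,1-M(A,C)-\sum_\theta\sum_K\nu(\theta)a_K(\theta)N_K\Bigr|=0.$$

*Proof.* (i) Fix $\tau$. Let $y_j(s)$ be the nonpenalty probability at trial $j$ when $A$ starts in $s$, the mode is drawn from $\iota$, and resets are suppressed. This process is a finite Markov chain, so $y_j(s)$ has a Cesàro limit $y(s)$. Its Abel means therefore converge as well:

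$$y^\zeta(s):=\sum_{j\ge1}\zeta(1-\zeta)^{j-1}y_j(s)\longrightarrow y(s)\qquad(\zeta\to0).$$

Let $\mu_t$ be the distribution of the state of $A$ at trial $t$ in $C$, and let $\mu$ be its Cesàro limit. Conditioning on the last reset gives

$$\Pr(x_t=0)=\sum_{j=1}^{t-1}\zeta(1-\zeta)^{j-1}\sum_s\mu_{t-j+1}(s)y_j(s)+O\bigl((1-\zeta)^{t-1}\bigr).$$

Averaging over $t$ and using dominated convergence, we obtain

$$1-M(A,C)=\sum_s\mu(s)y^\zeta(s). \tag{3.1}$$

(ii) The number $\mu(K)$ is at least the probability that $A$ enters $K$ before the first reset. As $\zeta\to0$, this probability tends to $\sum_\theta\nu(\theta)a_K(\theta)$. These limits sum to 1 over $K$. Hence $\mu(K)$ has the same limit, and the mass outside the closed classes tends to zero.

(iii) It remains to show that $y(s)\to N_K$ as $\tau\to0$, for $s\in K$. Start from any state of $K$ and a nonterminal mode $z$. The probability that the input at the next tick is $u_1$ is an Abel mean of the probabilities of $u_1$ in the stationary environment $\theta(z)$. It tends to $f_K(\theta(z))$, uniformly over the finitely many starting pairs.

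Thus, for each $\ell$, the distribution of the mode after $\ell$ ticks tends to $\iota Q_K^\ell$. Since $(\iota,Q_K)$ terminates with probability one, the probability of ending in each terminal mode also converges. In a terminal mode $z$ the limiting nonpenalty ratio is $e_K(\theta(z))$. So $y(s)\to N_K$, and (3.1) gives the result. ∎

**Definition 5.** Let $\vartheta,\xi^1,\xi^2$ be interior types, let $0<\delta<\min(\vartheta_1,\vartheta_2)$, and let $m\ge1$ be an integer. Choose $\sigma\in(0,\frac12)$ so small that

$$\xi^0=\frac{\vartheta-\sigma\xi^1-\sigma\xi^2}{1-2\sigma}$$

is interior. A *label* $l$ equals $1,2,0$ with probabilities $\sigma,\sigma,1-2\sigma$, so that $\xi^l$ has mean $\vartheta$.

The *ratchet with mean $\vartheta$* is the following scheme. Its nonterminal modes are pairs $(j,l)$, of type $\xi^l$, where $j$ is an integer position with $|j|<m$. It has a terminal *penalty mode* of type $\mathbf 1$ and a terminal *working mode* of type $(\vartheta-\delta\mathbf 1)/(1-\delta)$. It starts at position 0 with a random label. At a tick the position changes as follows.

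| | input $u_1$ | input $u_2$ |
|---|---|---|
| label 1 | $-1$ | $+1$ |
| label 2 | $+1$ | $-1$ |
| label 0 | $0$ | $0$ |

On reaching $m$, the ratchet enters the penalty mode with probability $\delta$. On reaching $-m$, it enters the working mode with probability $1-\delta$. In either case it otherwise returns to position 0. A fresh label is drawn after every tick which does not lead to a terminal mode.

**LEMMA 3.** (1) *The ratchet has $\bar\theta(v)=\vartheta$ for every string $v$.*

(2) *For a closed class $K$, put $d_K=f_K(\xi^2)-f_K(\xi^1)\in(-1,1)$. The chain $(\iota,Q_K)$ terminates with probability one. It ends in the working mode with probability $(1-\delta)\varphi(d_K)$, where*

$$\varphi(x)=\left[1-\delta+\delta\left(\frac{1+x}{1-x}\right)^m\right]^{-1}. \tag{3.2}$$

*Proof.* (1) Under either fixed input, the steps $+1$ and $-1$ each have probability $\sigma$, independently of the position. By induction, the distribution of the position before termination is symmetric about 0. So $m$ and $-m$ are reached with equal probability at each tick. The probabilities of the penalty and working modes are therefore always in the proportion $\delta:(1-\delta)$, and this mixture has mean type $\vartheta$. Conditional on not having terminated, the label is fresh, and the mean type is again $\vartheta$.

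(2) Under $Q_K$, the steps $\pm1$ have probabilities $\sigma(1\pm d_K)$. By the gambler's ruin formula, a walk from 0 reaches $m$ before $-m$ with odds $(1+d_K)^m:(1-d_K)^m$. Independent walks are repeated until one leads to a terminal mode. The odds of the penalty mode against the working mode are thus

$$\delta(1+d_K)^m:(1-\delta)(1-d_K)^m.\qquad∎$$

**THEOREM 3.** *Let $A$ have a single closed class $K$, and suppose that $f_K$ is not constant. For every interior type $\vartheta$ and every $\eta\in(0,\frac12)$, there is an ergodic, $0$-isolated environment $C$ with $(\alpha_0,\beta_0)=\vartheta$ and*

$$M(A,C)>1-\eta.$$

*It has $O(\log(1/\eta))$ states, with a constant depending on $A$ and $\vartheta$. If $\inf f_K=0$ and $\sup f_K=1$, twelve states suffice.*

*Proof.* Choose $\xi^1,\xi^2$ with $d_K>0$. Use a ratchet with mean $\vartheta$ and the opening concentrated on $\vartheta$. There are $6m$ modes, hence $12m$ states. Lemmas 1 and 3(1) give ergodicity and isolation. By Lemma 3(2),

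$$N_K\le\varphi(d_K)\le\frac1\delta\left(\frac{1-d_K}{1+d_K}\right)^m.$$

This is less than $\eta$ for some $m=O(\log(1/\eta))$. Under the last hypothesis, $d_K$ can be taken so near 1 that $m=1$ suffices. Lemma 2 completes the proof. ∎

*Remark.* The twelve-state conclusion applies to $L$, for which $f_K(\theta)=\theta_2/(\theta_1+\theta_2)$. It also applies to Tsetlin's linear automaton of every depth. Indeed, at $\theta=(0,1)$ all its states lead to the deepest state of action $u_1$, which is then absorbing. Hence $f_K\to1$ as $\theta\to(0,1)$, and likewise $f_K\to0$ as $\theta\to(1,0)$.

## 4. THE LIMIT OF EXPEDIENT BEHAVIOR

Fix $0<\beta<\alpha<1$ and $0\le\epsilon\le\Delta/2$, where $\Delta=\alpha-\beta$. Put

$$G=\frac{\Delta^2}2-2\epsilon\min(\alpha,1-\beta)=\frac{(\Delta-2\epsilon)\Delta}2-\epsilon\min(\alpha+\beta,\,2-\alpha-\beta), \tag{4.1}$$

and write $G^+=\max(G,0)$.

**Definition 6.** Let $\mathcal C$ be the class of ergodic, $\epsilon$-isolated environments with $\{\alpha_0,\beta_0\}=\{\alpha,\beta\}$. For $n\ge2$, let $\mathcal C_n$ consist of those with at most $n$ states. The *guaranteed gains* are

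$$V=\sup_A\inf_{C\in\mathcal C}D(A,C),\qquad V_n=\sup_A\inf_{C\in\mathcal C_n}D(A,C).$$

The suprema are over finite automata of all sizes, which may depend on $\alpha,\beta,\epsilon$ and, for $V_n$, on $n$.

Let $F$ be the following automaton. It tries $u_1$ and then $u_2$. If exactly one of the two trials is penalized, it takes the unpenalized action forever. Otherwise it plays at random forever. It needs three states for the trials, two for the constant actions and two for random play.

**LEMMA 4.** *We have $D(F,C)\ge G$ for every $C\in\mathcal C$. The inequality is strict if $2\epsilon<\Delta$ and the inequalities (2.1) are strict.*

*Proof.* Let $q$ and $p$ be the penalty probabilities at the trials of the worse and the better action, respectively. The first two inputs are fixed, so $q\ge\alpha-\epsilon$ and $p\le\beta+\epsilon$. Let $y_+$ and $y_-$ be the probabilities that $F$ settles on the better and the worse action. Then

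$$y_+-y_-=q-p,\qquad y_++y_-\le\min(q+p,\,2-q-p).$$

By ergodicity and (2.2),

$$D(F,C)=y_+(R(C)-\beta)+y_-(R(C)-\alpha)\ge\frac{(q-p)\Delta}2-\epsilon\min(q+p,\,2-q-p).$$

The last expression is nondecreasing in $q$ and nonincreasing in $p$, strictly so if $2\epsilon<\Delta$. At $q=\alpha-\epsilon$ and $p=\beta+\epsilon$ it equals $G$. ∎

For the converse, assume $\epsilon<\beta$. We construct environments $C_1,C_2$ whose pairs $(\alpha_0,\beta_0)$ are $\vartheta^1=(\alpha,\beta)$ and $\vartheta^2=(\beta,\alpha)$. Each has three parts. A ratchet cancels the benefit of reacting to penalties within a closed class. A test lowers the penalty ratio by $\epsilon$ for players who use both actions equally often. An opening limits what the automaton can learn before it enters a closed class.

*The ratchet.* Put $\Gamma=2-\alpha-\beta$ and $\kappa=\Delta/\Gamma\in(0,1)$. Choose $m$ so large that

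$$\delta=\frac{\kappa}{2m}\quad\text{satisfies}\quad h:=\epsilon+(1-\epsilon)\delta<\beta. \tag{4.2}$$

Define the interior types

$$\xi^i=\frac{\vartheta^i-h\mathbf 1}{1-h}\qquad(i=1,2).$$

In $C_i$ use the ratchet with these $\xi^1,\xi^2,\delta,m$ and with mean $(\vartheta^i-\epsilon\mathbf 1)/(1-\epsilon)$. Since $1-h=(1-\epsilon)(1-\delta)$, its working mode has type $\xi^i$.

*The test.* Take $0<\gamma\le\frac14$ and $r=\lceil\gamma^{-1}\log(1/\gamma)\rceil$. The scheme begins with up to two successive walks, each starting at 0 and stopping at $\pm r$. A mode records the number of the walk, its position and a label. Labels are redrawn at each tick as in Definition 5, with types $\xi^1,\xi^2$ and a third type which makes their mean $\vartheta^i$.

A tick with label 0 leaves the position unchanged. With label 1 or 2, walk number $j$ behaves as follows. On input $u_j$ it moves up with probability $1-\gamma$ and otherwise stays. On the other input it moves down.

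If either walk reaches $r$, the test ends with the verdict *biased*. If the first reaches $-r$, the second begins. If the second reaches $-r$, the verdict is *fair*.

At the verdict, the scheme starts the ratchet with probability $1-\epsilon$. With probability $\epsilon$ it enters a terminal mode, of type $\mathbf 1$ after the verdict biased and of type $\mathbf 0$ after the verdict fair. When $\epsilon=0$ the test is omitted, and terms below with a factor $\epsilon$ are read as zero.

*The opening.* For small $\eta>0$ put

$$q=\frac{\alpha-\epsilon-\eta}{1-2\eta},\qquad p=\frac{\beta+\epsilon-\eta}{1-2\eta},\qquad y_+=\min(q,1-p),\qquad y_-=\min(p,1-q).$$

Then $0<p\le q<1$. The opening $\nu_1$ of $C_1$ gives mass $y_+$ to $(1-\eta,\eta)$ and mass $y_-$ to $(\eta,1-\eta)$. The remaining mass goes to $\eta\mathbf 1$ if $p+q\le1$, and to $(1-\eta)\mathbf 1$ otherwise. Its mean is $(\alpha-\epsilon,\beta+\epsilon)$. The opening $\nu_2$ of $C_2$ is obtained by exchanging the two coordinates.

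Since $y_+-y_-=q-p$ and $y_++y_-=\min(p+q,2-p-q)$, we have

$$G_\eta:=\frac{(y_+-y_-)\Delta}2-\epsilon(y_++y_-)\longrightarrow G\qquad(\eta\to0). \tag{4.3}$$

**LEMMA 5.** *For all $\tau,\zeta\in(0,1)$, the environments $C_1,C_2$ belong to $\mathcal C$. They have at most $24r+12m$ states, and at most $12m+4$ states if $\epsilon=0$.*

*Proof.* Fix a string $v$ of inputs at the ticks. Conditional on the test being unfinished, the mean type is $\vartheta^i$. Conditional on a given verdict at a given tick, Lemma 3(1) shows that the mean type is $\vartheta^i$ after biased and $\vartheta^i-\epsilon\mathbf 1$ after fair. Thus

$$\bar\theta(v)=\vartheta^i-\epsilon\,\Pr(\text{the verdict fair is given during }v)\,\mathbf 1.$$

If $v$ contains only $u_j$, walk $j$ never moves down, so this probability is zero. Lemma 1 now gives $(\alpha_0,\beta_0)=\vartheta^i$. It also gives (2.1), since each coordinate of the mean of $\nu_i$ is within $\epsilon$ of that of $\vartheta^i$.

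There are at most 3 opening modes and $6m-1$ ratchet modes. The test adds $6(2r-1)$ nonterminal and 2 terminal modes. Doubling gives the stated bounds. ∎

Now let $A$ be any finite automaton. For each closed class $K$ put

$$d_K=f_K(\xi^2)-f_K(\xi^1),\qquad \bar f_K=\tfrac12\bigl(f_K(\xi^1)+f_K(\xi^2)\bigr),$$

$$Z_K=\varphi(d_K)\,\Delta\left(\tfrac12-\bar f_K\right),\qquad \Lambda_K=\frac\Gamma2\bigl[1-\varphi(d_K)(1+\kappa d_K)\bigr].$$

As will be seen, $Z_K$ is a gain in one environment and an equal loss in the other, while $\Lambda_K$ is a loss in both. The next lemma is the reason for the choice of $\delta$.

**LEMMA 6.** *We have $\Lambda_K\ge0$, with strict inequality if $d_K\ne0$. Moreover,*

$$|Z_K|\le\frac\Delta2,\qquad |Z_K|\le\frac{\Delta}{1-\kappa}\left|\bar f_K-\tfrac12\right|.$$

*Proof.* The function $((1+x)/(1-x))^m$ is strictly convex on $(-1,1)$, and its tangent at 0 is $1+2mx$. By (3.2) and (4.2),

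$$1/\varphi(x)\ge1+2m\delta x=1+\kappa x>1-\kappa,$$

and the first inequality is strict for $x\neq0$. This proves the assertion about $\Lambda_K$ and the second bound on $Z_K$. The first bound follows from

$$|1-2\bar f_K|\le1-|d_K|\le1+\kappa d_K,$$

which holds because $f_K(\xi^1),f_K(\xi^2)\in[0,1]$. ∎

**LEMMA 7.** *Under $Q_K$ the test ends with probability one. The probability of the verdict biased is a function $\chi(\bar f_K)$, the same for both environments, and*

$$\chi(\tfrac12)\le2\gamma,\qquad \chi(f)\ge1-\gamma\quad\text{if }|f-\tfrac12|\ge\gamma.$$

*Proof.* Write $f=\bar f_K$. Labels 1 and 2 are equally likely, so the odds of an upward against a downward step are $(1-\gamma)f:(1-f)$ in the first walk. In the second they are $(1-\gamma)(1-f):f$. A walk with odds $\rho:1$ stops with probability one, and stops at $r$ with probability $\rho^r/(1+\rho^r)$, read as 1 if $\rho=\infty$.

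For $f=\frac12$, each walk stops at $r$ with probability at most $(1-\gamma)^r\le\gamma$. If $|f-\frac12|\ge\gamma$, one of the walks has

$$\rho\ge\frac{(1-\gamma)(1+2\gamma)}{1-2\gamma}\ge1+2\gamma\ge e^\gamma.$$

The verdict fair requires that walk to stop at $-r$, which has probability at most $e^{-\gamma r}\le\gamma$. ∎

**LEMMA 8.** *Put*

$$W_K=\tfrac12\bigl[a_K(1-\eta,\eta)+a_K(\eta,1-\eta)\bigr],$$

$$T_K=(y_+-y_-)|Z_K|-(y_++y_-)\bigl(\Lambda_K+\epsilon\chi(\bar f_K)\bigr).$$

*The $W_K$ are positive and sum to 1. If $n$ is at least the number of states in Lemma 5, then*

$$\inf_{C\in\mathcal C_n}D(A,C)\le2\epsilon\gamma+\sum_KW_KT_K. \tag{4.4}$$

*Proof.* The assertion about $W_K$ follows from the definition of $a_K$. We compute the number $N_K^i$ of Lemma 2 for $C_i$. Direct substitution gives

$$(1-h)e_K(\xi^1)=1-\beta-\Delta f_K(\xi^1)=\tfrac\Gamma2(1+\kappa d_K)+\Delta(\tfrac12-\bar f_K),$$

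$$(1-h)e_K(\xi^2)=1-\alpha+\Delta f_K(\xi^2)=\tfrac\Gamma2(1+\kappa d_K)-\Delta(\tfrac12-\bar f_K).$$

By Lemmas 3 and 7, the chain $Q_K$ ends in the working mode with probability $(1-h)\varphi(d_K)$. It ends in the mode of type $\mathbf 0$ with probability $\epsilon(1-\chi(\bar f_K))$, and otherwise in a mode of type $\mathbf 1$. Hence

$$N_K^i=\frac\Gamma2-\Lambda_K\pm Z_K+\epsilon\bigl(1-\chi(\bar f_K)\bigr),$$

with the upper sign for $i=1$. For random play the same formula gives $\Gamma/2+\epsilon(1-\chi(\frac12))$.

Apply Lemma 2 to $A$ and to random play. Taking first $\tau$ and then $\zeta$ small, we can bring $\frac12[D(A,C_1)+D(A,C_2)]$ arbitrarily close to

$$\epsilon\chi(\tfrac12)+\frac12\sum_\theta\sum_Ka_K(\theta)\Bigl[(\nu_1(\theta)-\nu_2(\theta))Z_K-(\nu_1(\theta)+\nu_2(\theta))\bigl(\Lambda_K+\epsilon\chi(\bar f_K)\bigr)\Bigr].$$

At the opening type with equal coordinates, $\nu_1=\nu_2$ and the bracket is nonpositive. At each of the other two types the bracket is at most $T_K$. Finally $\chi(\frac12)\le2\gamma$, and the smaller of the two gains is at most their average. ∎

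**THEOREM 4.** *Let $0<\beta<\alpha<1$, $0\le2\epsilon\le\alpha-\beta$ and $\epsilon<\beta$. Then the following hold.*

1. *$V=G^+$, and this value is attained by $F$ or by random play.*
2. *$G^+\le V_n\le G^++O((\log n)/n)$, with a constant depending only on $\alpha,\beta,\epsilon$.*
3. *If $\epsilon=0$, then $V_n=(\alpha-\beta)^2/2$ for every*
$$n\ge16+12\left\lfloor\frac{\alpha-\beta}{2\beta(2-\alpha-\beta)}\right\rfloor.$$
4. *If $G<0$, then no finite automaton is expedient in every environment of $\mathcal C$.*

*Proof.* Random play has gain 0. Together with Lemma 4, this gives $V_n\ge V\ge G^+$.

(i) By Lemmas 6 and 7,

$$T_K\le G_\eta+\epsilon\gamma\quad\text{if }|\bar f_K-\tfrac12|\ge\gamma,\qquad T_K\le\frac{\Delta\gamma}{1-\kappa}\quad\text{otherwise}. \tag{4.5}$$

The bound on the number of states depends on neither $\eta$ nor $A$. Letting $\eta\to0$ in (4.4), we obtain

$$V_n\le G^++\left(3\epsilon+\frac\Delta{1-\kappa}\right)\gamma\qquad\text{if }n\ge24r+12m.$$

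Fix $m$ satisfying (4.2). For large $n$ we may take $\gamma=48(\log n)/n$, since then $r\le n/48+1$. This proves assertions 1 and 2.

(ii) If $\epsilon=0$, Lemma 6 gives $T_K\le G_\eta$ for every $K$. Thus $V_n\le G=\Delta^2/2$ whenever $n\ge12m+4$. The choice $m=\lfloor\kappa/(2\beta)\rfloor+1$ satisfies (4.2) and proves assertion 3.

(iii) Suppose that $G<0$ and that $A$ is expedient throughout $\mathcal C$. The stationary environment $(\alpha,\beta)$ belongs to $\mathcal C$, so some closed class $J$ has $f_J(\alpha,\beta)\ne\frac12$. The rational function

$$h\longmapsto f_J\left(\frac{\vartheta^1-h\mathbf 1}{1-h}\right),\qquad0\le h<\beta,$$

then takes the value $\frac12$ only finitely often. We can therefore choose $m$ in (4.2) so that $f_J(\xi^1)\ne\frac12$. It follows that $\bar f_J\ne\frac12$ or $d_J\ne0$.

Fix $\eta$ with $G_\eta<0$, and let $\gamma\to0$. The numbers $W_K,Z_K,\Lambda_K,\bar f_K$ do not depend on $\gamma$. If $\bar f_K\ne\frac12$, then (4.5) gives $\limsup T_K\le G_\eta<0$. If $\bar f_K=\frac12$, then $Z_K=0$ and

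$$T_K\le-(y_++y_-)\Lambda_K\le0,$$

where the last inequality is strict if $d_K\ne0$.

Thus every $T_K$ has a nonpositive upper limit, and $T_J$ has a negative one. Since $W_J>0$, the right side of (4.4) is negative for small $\gamma$. This contradicts the expediency of $A$. ∎

We can now return to condition (1.2).

**THEOREM 5.** *Let $k\ge2$, $0<\beta<\alpha$, $\alpha+\beta\le1$ and $\alpha/(k+1)\le\beta$. Consider all ergodic environments, with any finite number of states, which have $\{\alpha_0,\beta_0\}=\{\alpha,\beta\}$ and are completely isolated by the $(0,k)$th approximation. Some finite automaton is expedient in all of them if and only if*

$$\beta\le\frac{(k-4)\alpha}{k}.$$

*When this inequality holds, the seven-state automaton $F$ is expedient in all of them.*

*Proof.* Put $\epsilon=\Delta/k$. The hypotheses give $\epsilon\le\beta$, $2\epsilon\le\Delta$ and $\min(\alpha,1-\beta)=\alpha$. By (4.1),

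$$G=\frac\Delta2\left(\frac{(k-4)\alpha}{k}-\beta\right).$$

If the inequality holds, then $G\ge0$ and $k>4$. The strict form of Lemma 4 gives $D(F,C)>0$ for every environment considered.

If it fails, then $G<0$. Choose $\epsilon'\in(0,\epsilon)$ so close to $\epsilon$ that (4.1) remains negative with $\epsilon'$ in place of $\epsilon$. Then $\epsilon'<\beta$, and every $\epsilon'$-isolated environment with the given ratios is completely isolated by the $(0,k)$th approximation. Assertion 4 of Theorem 4, applied with $\epsilon'$, completes the proof. ∎

**EXAMPLE.** The example of [3] has $\alpha=8/19$ and $\beta=4/19$. For these values, Theorem 5 gives an automaton expedient in the whole class exactly when $k\ge8$. For $\epsilon=\Delta/9$, Theorem 4 gives $V=8/3249$. For $\epsilon=0$ it gives $V_n=8/361$ for all $n\ge16$, whereas a player who knew the better action would gain $38/361$.

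## 5. CONCLUSION

Inequality (1.2) is not needed for the two-state environments of Theorem 1. For ergodic environments of unrestricted size, and under (1.1), it is the exact boundary of expedient behavior. No choice of finite automaton allows it to be weakened.

Under exact isolation, the best penalty ratio that a finite automaton can guarantee is $\beta+\Delta(1-\Delta)/2$. Thus asymptotic optimality cannot hold uniformly over this class, even over the environments of the fixed size given in Theorem 4.

The values of $V_n$ for small $n$ remain to be found, as does their true rate of convergence when $\epsilon>0$. The case of more than two actions is also open.
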